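# The Approximation Ratio of the Consensus Auction: Network Limits on Mobile Sensor Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— The auction-based consensus protocol dispatches $n$ mobile sensors with a total travel distance at most $n\epsilon$ above the minimum. We determine how far this additive guarantee can be turned into a multiplicative one. For a fixed $\epsilon>0$, synchronous rounds and a fixed strongly connected network, the worst ratio to the minimum over all metric placements is finite and independent of $\epsilon$. It is $2^{\sqrt{2n}+O(\log n)}$ on the complete graph, $2^{\Theta(n^{2/3})}$ on the square grid and $2^{\Theta(n)}$ on the cycle. Its maximum over digraphs of diameter at most $\Delta<n$ is $2^{\Theta(\sqrt{n\Delta})}$, and it is at least $2^{\Omega(n^{1/3})}$ on every network. The lower bounds use planar placements in which $\epsilon$ exceeds all distances. We also determine the metric distortion of the adaptive Boston mechanism up to a constant factor.**

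## I. INTRODUCTION

Sensor dispatch is the problem of sending mobile sensors to the sites of failed ones so that the total distance traveled is small. It is an assignment problem whose costs obey the triangle inequality, and the sensors must solve it over whatever communication network they have.

Wongpiromsarn, You and Xie [1] solve it by combining the auction algorithm of Bertsekas [2] with max-consensus. A closely related protocol is due to Zavlanos et al. [3]. On any strongly connected network, the result is within $n\epsilon$ of optimal, where $\epsilon$ is the minimum bid increment. This guarantee uses neither the triangle inequality nor the shape of the network, and it can be very pessimistic. In the simulation of [1] with $\epsilon=100$, it allows an excess of more than 100%, whereas the observed excess is below 7%. This raises the question of whether the relative error stays bounded when $\epsilon$ is not tuned to the instance.

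The closest results concern centralized rules. If agents take turns choosing the nearest remaining object, the worst ratio to the optimum is $2^n-1$ [4]. Rules that collect all the agents' rankings do much better [5], [6]. Another rule is the Boston mechanism, in which all unassigned agents choose at once. Placing groups of growing size along the example of [4] gives it a lower bound of $2^{\Omega(\sqrt n)}$. To our knowledge this idea is due to Anari et al. [5], and we claim no novelty for it. We know of no matching upper bound, and of no such analysis for agents whose information is delayed by a network. Related work in robotics treats completion time [7] or random placements [8].

In this paper, we show that the protocol has a finite worst-case ratio on every network, but a polynomial ratio on no family of networks. We find the order of its logarithm for complete graphs, cycles, grids of every fixed dimension, and the worst digraphs with a given bound on the diameter. One mechanism explains these results. The error can double when a sensor takes an object from a group that has not yet settled its own assignment. Repeated doubling needs many disjoint groups that stay unsettled for a long time, and the network limits how long a small group can do so.

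Section II defines the ratio and Section III recalls the protocol. Section IV constructs the bad placements. Section V proves the upper bounds and states the theorems. Section VI gives an example with 15 sensors.

## II. THE SENSOR DISPATCH PROBLEM

An instance consists of $n\ge2$ agents and $n$ objects, located at points of a metric space with distance $c$. Points may coincide. The benefit of assigning agent $a$ to object $b$ is $-c(a,b)$.

The agents communicate in synchronous rounds over a fixed strongly connected digraph $\mathcal G$. Let $d(a,a')$ be the number of hops that a message needs from $a$ to $a'$, and let $D$ be the diameter. Unless stated otherwise, $\mathcal G$ is not tied to the positions.

Let $L^*$ be the minimum total distance of a one-to-one assignment, and let $L$ be the total distance of the assignment reached by the protocol. We study
$$R(\mathcal G)=\sup L/L^*,$$
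where the supremum is over all instances with $L^*>0$. Scaling the distances and $\epsilon$ together only scales the prices, so $R(\mathcal G)$ is the same for every $\epsilon>0$.

Throughout, $h$ is the largest integer with $h(h+1)/2\le n$. Thus $\sqrt{2n}-3/2<h<\sqrt{2n}$.

## III. PRELIMINARIES

### A. The Auction-Based Consensus Protocol

In protocol (8) of [1], each agent records a price and a bidder for every object. Initially all prices are zero and no bidder is recorded. In each round $t=0,1,\dots$, an agent merges its table with those it receives. For each object it keeps the best bid, meaning the highest price, with ties going to the smallest agent index.

Let $\beta$ denote the merged prices of agent $a$. If $a$ is recorded for no object, it bids on the object $b$ that minimizes $c(a,b)+\beta_b$, with ties going to the smallest object index. Its offer is
$$\min_{b'\ne b}\{c(a,b')+\beta_{b'}\}-c(a,b)+\epsilon\ \ge\ \beta_b+\epsilon. \tag{1}$$
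By [1, Theorem 1], the protocol converges in finite time to a one-to-one assignment with
$$L\le L^*+n\epsilon. \tag{2}$$

A bid made by $a$ in round $s$ is *known* to $a'$ in round $t$ if $t>s$ and $t\ge s+d(a,a')$. An agent's merged table holds exactly the best bids known to it. An object is *free at $t$* if it has received no bid before round $t$. Otherwise, the author of the best such bid *leads* it at $t$. An object *looks free* to an agent that knows no bid on it. A bid is *greedy* if its object looks free to the bidder.

We use three immediate facts.

- **(F1)** An agent that knows a bid also knows every bid that its author knew when making it.
- **(F2)** An agent bids exactly when it knows that all its earlier bids have been beaten. Hence a bidder leads no object, and no agent leads two objects.
- **(F3)** A greedy bid goes to a nearest object among those that look free. Since all offers are at least $\epsilon$, a bid is greedy whenever some object at distance less than $\epsilon$ looks free.

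### B. Greedy Matching

Suppose that $q$ agents, in some order, each take a nearest remaining object from a set of $q$ objects in a metric space. The total distance is then at most $2^q-1$ times the minimum [4].

A *Boston run* proceeds in rounds. In each round, every unassigned agent applies to a nearest unassigned object. Every object with applicants permanently accepts one of them, chosen by an arbitrary rule. This is the adaptive version of the Boston mechanism. If $\mathcal G$ is complete and $\epsilon$ exceeds all distances, the protocol performs a Boston run.

## IV. RELAY PLACEMENTS

Our placements follow the geometric progression used in [4]. Fix $\gamma\in(1,2)$ and a sufficiently small $\delta>0$. A *relay of length $k$* is a planar instance with an object at the origin, an agent $y_0$ at $(1,0)$, and $k$ *stations*.

Station $i$ is a fixed pattern with equally many agents and objects, scaled by $\delta$ and translated to $(\gamma^i,0)$. It has a unique leftmost object, called its *gate*. Each remaining agent sits on its own object at one of the points $(0,2^{k+1}l)$, $l\ge1$. It wins that object in round 0 and afterwards only forwards messages. We take $\epsilon$ larger than all distances, so every bid is greedy by (F2) and (F3).

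An agent of a station prefers the objects of that station to all others. Since $\gamma^{i+1}-\gamma^i<\gamma^i$, the agent $y_0$ bids on gate 1 in round 0. For the same reason, the following holds.

- **(F4)** Suppose that no object of stations $1,\dots,i$ looks free to a bidder from station $i$. It then bids on gate $i+1$, or on the origin if $i=k$, provided that this object looks free.

The relay *fires* if $y_0$ wins gate 1, an agent of station $i$ wins gate $i+1$ for each $i<k$, and an agent of station $k$ wins the origin. In that case $L\ge2\gamma^k-1-O(\delta)$ and $0<L^*\le1+O(\delta)$. Letting $\delta\to0$ and then $\gamma\to2$ gives
$$R(\mathcal G)\ge2^{k+1}-1. \tag{3}$$

The difficulty is to keep each station busy until it hears that its gate has been taken. A *timer* of *period* $r\ge1$ is a sequence $(z_1,\dots,z_m,y)$ of distinct agents, with $m\ge1$, such that
$$d(z_j,z_{j+1})=r,\qquad d(z_j,z_l)\ge r\ \ (j\ne l),\qquad d(z_j,y)\ge d(z_m,y)\ge r$$
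for all applicable $j,l$. Its *alarm* is $(m-1)r+d(z_m,y)$.

The first lemma shows that suitably spaced alarms make a relay fire.

*Lemma 1:* Suppose that $\mathcal G$ contains an agent $y_0$ and $k$ timers, all disjoint. Let timer $i$ have last agent $y_i$, period $r_i$ and alarm $t_i$, and put $t_0=0$. If
$$0\le t_i-t_{i-1}-d(y_{i-1},y_i)<r_i\qquad(1\le i\le k), \tag{4}$$
then (3) holds.

*Proof:* Build station $i$ from timer $i$, written $(z_1,\dots,z_m,y)$ with period $r$. Put $z_{m+1}=y$ and $\ell=d(z_m,y)$. Before scaling, place $z_l$ at $(0,l)$ and an object $o_j$ at $(-j,0)$, for $1\le l,j\le m+1$. The gate is $o_{m+1}$, and every agent of the station ranks its objects in the order $o_1,\dots,o_{m+1}$.

If $z_l$ bids on $o_j$, $j\le m$, while $o_{j+1}$ looks free, it offers
$$\epsilon+\delta\left(\sqrt{(j+1)^2+l^2}-\sqrt{j^2+l^2}\right). \tag{5}$$
This is strictly decreasing in $l$. If $o_{j+1}$ does not look free, the offer is at least (5).

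We claim that the agents of the station make exactly the following bids.

1. For $j\le l\le m$, agent $z_l$ bids on $o_j$ in round $(j-1)r$.
2. Agent $y$ bids on $o_1$ in round 0, and on $o_j$ in round $(j-2)r+\ell$ for $2\le j\le m$.
3. In round $t_i$, agent $y$ bids on the next gate, or on the origin if $i=k$.

We check this for all stations together, by induction on the round. An agent due to bid on $o_j$ knows no bid on $o_j,\dots,o_m$. For $z_l$ with $l\le m$, no such bid precedes round $(j-1)r$, because $\ell\ge r$. For $y$, none arrives before round $(j-1)r+\ell$.

Moreover, $y$ bids on $o_m$ by round $t_i-r$. By (4), it does not yet know the bid on its gate. Hence the offers on each $o_j$, $j\le m$, decrease with $l$, and $z_j$ wins $o_j$.

For $j<l\le m$, agent $z_l$ first learns of a better bid on $o_j$ in round $jr$, when the bid of $z_{l-1}$ arrives. Agent $y$ first learns of one in round $(j-1)r+\ell$, when the bid of $z_m$ arrives. These are exactly the rounds of their next listed bids.

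Finally, by (4), $y$ knows the bid on its gate in round $t_i$. By (F1), no object of stations $1,\dots,i$ then looks free to it, so (F4) gives item 3. Each gate and the origin receive a single bid, and the relay fires. ■

We call the middle expression in (4) the *slack*. The next lemma finds timers in the networks of interest.

*Lemma 2:* Inequality (3) holds in each of the following cases.

(a) $\mathcal G$ is arbitrary and $k=\lfloor D/2\rfloor$.

(b) $\mathcal G$ is complete and $k=h-1$.

(c) $\mathcal G$ is the undirected grid $\{1,\dots,N\}^p$ of fixed dimension $p\ge2$, for some $k=\Omega(n^{p/(2p-1)})$.

(d) $\mathcal G$ is a suitable digraph of diameter at most $\Delta$, for some $k=\Omega(\sqrt{n\Delta})$. Here $1\le\Delta<n$ is arbitrary.

*Proof:* (a) Take a shortest path $v_{-k},\dots,v_k$ and let $y_0=v_0$. The pair $(v_{-i},v_i)$ is a timer with period and alarm $2i$. Every slack is 1.

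(b) Let timer $i$ have $m=i$ and period 1. Its alarm is $i$ and its slack is 0. In total, $(k+1)(k+2)/2\le n$ agents are used.

(c) Choose an integer $r\ge3$ with $r(w+2)\le N$, where $w=\lceil(3r^{p-1})^{1/p}\rceil$. For large $N$ we can take $r=\Theta(N^{p/(2p-1)})$. Shift coordinates so that the grid contains the integer points of $[-2r,rw)\times[0,rw)^{p-1}$. Let $u_0,u_1,\dots$ be a Hamiltonian path of the grid $\{0,\dots,r-1\}^{p-1}$.

Index the timers lexicographically by $(i,j)$, where $0\le i<r^{p-1}$ and $0\le j<r$. Timer $(i,j)$ has
$$m=3i+1,\qquad z_m=(j,u_i),\qquad y=(-r-j,u_i).$$
Its agents $z_m,\dots,z_1$ are the first $m$ points of a Hamiltonian path, with steps of length $r$, through the array $z_m+r\{0,\dots,w-1\}^p$. Different arrays lie in different residue classes modulo $r$. The last agents are distinct and have negative first coordinates. Hence the timers are disjoint.

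Timer $(i,j)$ has period $r$ and alarm $3ri+r+2j$. With $y_0=(1-r,u_0)$, the first slack is $r-1$. Every later slack is 1 if $j>0$, and $(r+2)-r=2$ if $j=0$. Thus Lemma 1 applies with $k=r^p=\Theta(n^{p/(2p-1)})$.

(d) For $\Delta<8$, use (b). Otherwise let $B=\lfloor\Delta/4\rfloor$ and $r=2B$. Take $q=\lfloor(n-1)/(r-1)\rfloor\ge2$ directed cycles of length $r$ that share only the agent $y_0$. Join any leftover agents to $y_0$ in both directions. The diameter is at most $2(r-1)\le\Delta$. Call $d(y_0,a)$ the depth of $a$. The distance from depth $e$ on one cycle to depth $e'$ on another is $r-e+e'$.

Let $A$ be the largest integer with $A(A+1)\le q$. For each $0\le i<A$, reserve $2i+2$ cycles. For $0\le j<B$, timer $(i,j)$ consists of the agents of depth $B-j$ on the first $2i+1$ of these, followed by the agent of depth $B+j$ on the last.

This timer has period $r$ and alarm $(2i+1)r+2j$. In lexicographic order, the first slack is $B$. Every later slack is 1 if $j>0$, and $B+1$ if $j=0$. All are less than $r$, so Lemma 1 applies with $k=AB=\Omega(\sqrt{n\Delta})$. ■

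An arbitrary network need not have such regular distances. The following lemma uses coarser stations that work on any network.

*Lemma 3:* If $7Dk^2<n$, then (3) holds.

*Proof:* Reserve $y_0$ and $k$ disjoint sets of $m=7Dk$ agents. Put $T_i=(7i-6)D$. We build station $i$ from the $i$th set $Z$, and write $T=T_i$.

Consider first an auxiliary run on $\mathcal G$ with objects $o_1,\dots,o_m$. Only agents of $Z$ bid, each bidder chooses the first object that looks free, and bids are ranked by agent index. Let $s_j$ be the round of the first bid on $o_j$. Then $s_1=0$ and $s_{j+1}>s_j$.

From round $s_j+D$ on, none of $o_1,\dots,o_j$ looks free to anyone. By round $s_j+2D$, all bids on them are known everywhere, so every agent that wins none of them has bid on a later object. Hence $s_{j+1}\le s_j+2D$ for $j<m$. Since $s_{m-1}\ge m-2\ge T$, there is a $j<m$ with
$$T\le s_j<T+2D.$$
Fix this $j$, and call the $m-j$ agents that win none of $o_1,\dots,o_j$ *losers*.

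In the station, put $o_1,\dots,o_j$ at the center, indexed in that order. Put the agents at distinct points of the circle of radius $\delta$. Give each loser a *private* object on its own ray, at distance $3\delta$ from the center. One loser $y$ lies on the leftward ray, so its private object is the gate.

Suppose that the gate receives an outside bid by round $T-D$, and that no other outside bid enters the station. We show that no agent of $Z$ bids on the gate, and that exactly one bids outside the station. It first does so after round $T$ and by round $T+6D$.

A bidder chooses the first central object that looks free, if there is one. By (F1), the later central objects then look free too. All offers on $o_1,\dots,o_{j-1}$ therefore equal $\epsilon$ and are ranked by index. Consequently, the central objects receive bids from the same agents, in the same rounds, as in the auxiliary run.

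On $o_j$, a loser other than $y$ offers $\epsilon+\delta$, since its private object still looks free by (F1). The auxiliary winner of $o_j$ has no private object and offers more. Thus no loser other than $y$ wins a central object. By round $s_j+2D$, each such loser has made a noncentral bid. Its first one goes to its private object, unless that object already has a bid.

Every object of the station therefore has a bid by round $s_j+2D$. None looks free from round $s_j+3D$ on, and all bids on them are known by round $s_j+4D$. Noncentral bids of $Z$ come after round $s_j\ge T$, when the gate no longer looks free.

The other $m-1$ objects go to distinct agents of $Z$. The remaining agent bids outside by round $s_j+4D<T+6D$. It is the only one to do so, because an agent that bids outside has lost all its bids in the station and never bids there again.

Now follow the stations in chronological order. Agent $y_0$ bids on gate 1 in round $0=T_1-D$, and no agent leaves station $i$ by round $T_i$. By (F1) and (F4), the agent that leaves bids on the next gate by round $T_i+6D=T_{i+1}-D$, or on the origin if $i=k$. Its bid is never contested. Thus the supposition holds for each station in turn, and the relay fires. ■

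## V. ANALYSIS

We first bound the cost of Boston runs, which settles the complete graph. We then bound the growth of the error on a general network. In both cases, (2) covers small values of $\epsilon$.

*Lemma 4:* Every Boston run has total distance at most $3\cdot2^hL^*$.

*Proof:* Let $\lambda_t$ be the minimum cost of matching the agents and objects that are unassigned at the start of round $t$. The applications of that round have total length at most $\lambda_t$. Overlay the accepted applications on a minimum matching, a standard step also used in [5]. The resulting disjoint alternating paths join the remaining agents to the remaining objects. The triangle inequality gives $\lambda_{t+1}\le2\lambda_t$, so $\lambda_t\le2^tL^*$.

Let $q_t$ be the number of objects assigned in round $t$. Since $\sum_tq_t=n<(h+1)(h+2)/2$, some $T\le h$ satisfies
$$T+q_T\le h.$$
The rounds before $T$ cost at most $(2^T-1)L^*$.

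For an agent $a$ that is unassigned at the start of round $T$, let $f(a)$ be the object to which it applies in that round. Let $\mu(a)$ be its final object, and let $M(a)$ be its object in a matching of cost $\lambda_T$. Define $a'$ by $M(a')=\mu(a)$.

Form a directed multigraph on the $q_T$ objects $f(a)$, with one arc from $f(a)$ to $f(a')$ for each $a$. Since $a\mapsto a'$ is a permutation, in-degrees equal out-degrees. The arcs therefore split into simple cycles, with loops allowed.

Consider a cycle whose arcs belong to agents $a_1,\dots,a_l$, in that order. Then $l\le q_T$ and $f(a_i')=f(a_{i+1})$, with indices taken modulo $l$. Hence
$$c(a_{i+1},\mu(a_i))\le c(a_{i+1},f(a_{i+1}))+c(a_i',f(a_i'))+c(a_i',M(a_i')). \tag{6}$$
Regard these agents and their final objects as a separate instance. By (6), the optimal costs of these instances, summed over all cycles, are at most $3\lambda_T$.

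Order the agents of one such instance by their rounds of acceptance. Each takes a nearest remaining object of the instance, so the bound of Section III-B applies. The whole run costs at most
$$(2^T-1)L^*+3(2^{q_T}-1)2^TL^*\le3\cdot2^hL^*.\qquad ■$$

The next lemma transfers this bound to networks whose links are determined by a communication range.

*Lemma 5:* Suppose that $\mathcal G$ links two agents exactly when their distance is at most $\sigma\in(0,\infty]$. Put $K=3\cdot2^h$. Then $L\le(1+2n^2K)L^*$. If $\mathcal G$ is complete, then $L\le(1+nK)L^*$.

*Proof:* If $\epsilon\le KL^*$, use (2). If $\sigma\le2KL^*$, connectivity puts any two agents within $n\sigma$ of each other, so every assignment costs at most $L^*+n^2\sigma$. This case does not arise for a complete graph, where we take $\sigma=\infty$.

Otherwise $KL^*<\min\{\epsilon,\sigma/2\}$. We show by induction that the protocol performs a Boston run, so that Lemma 4 applies. Suppose that the rounds before $t$ begin such a run, and extend them to a full one. No application is longer than the applicant's final distance, which is at most $KL^*$.

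Agents that have bid on the same object are therefore neighbors, so exactly the unassigned agents bid in round $t$. Each has a free object within distance $KL^*$ and knows all earlier bids on objects that close. By (F3), it bids on a nearest free object. ■

For a general network, fix an optimal assignment. Join each agent to its optimal object and to every object on which it has bid before round $t$. We call the connected components the *clusters at $t$*. Each has equally many agents and objects. Let $W_t$ be the sum of their diameters in the metric $c$, so that $W_0=L^*$.

*Lemma 6:* An agent that bids in round $t$ has a free object in its cluster at $t$. If all bids of round $t$ are greedy and reduce the number of clusters by $g$, then $W_{t+1}\le\min\{3,2^g\}W_t$.

*Proof:* The objects of the cluster that are not free have distinct leaders in the cluster. The bidder is not among them, which proves the first statement. By (F3), a greedy bid is thus no longer than the diameter of the bidder's cluster.

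Choose $g$ bids that join the old clusters into trees spanning the new ones. The diameter of a new cluster is at most the sum of the old diameters and bid lengths along some path of its tree. Over all new clusters, the old diameters contribute at most $W_t$. The bids contribute at most $gW_t$. They also contribute at most $2W_t$, since a path uses at most two bids from any old cluster. The result follows from $1+g\le2^g$. ■

We next bound how long a small cluster can keep a free object. Let $\rho(a,a')=d(a,a')+d(a',a)$. Let $\rho_j$ be the maximum, over sets of $j$ agents, of the smallest pairwise value of $\rho$. Define
$$\Gamma(x)=\sum_{j=2}^x\rho_j,\qquad \tau(m)=\sum_{i=0}^{\lfloor\log_2m\rfloor}\Big(2D+\Gamma(\lfloor m/2^i\rfloor)\Big).$$
The packing step in the following proof is the one used to analyze greedy Steiner trees [9].

*Lemma 7:* Suppose that all bids before round $T\ge\tau(m)$ are greedy. Then a cluster $X$ at $T$ with at most $m$ agents has no object that is free at $\tau(m)$.

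*Proof:* For $t\le T$, let $x(t)$ be the number of objects of $X$ that are free at $t$. No bid enters or leaves $X$ before round $T$. Hence $x(t)$ is also the number of agents of $X$ that lead nothing at $t$. It suffices to prove that, for $u\le v\le T$,
$$x(v)>x(u)/2\quad\Longrightarrow\quad v-u+1\le2D+\Gamma(x(u)). \tag{7}$$
Indeed, summing over successive halvings then shows that $x(t)>0$ for at most $\tau(m)$ values of $t$.

Write $x=x(u)$ and assume $v\ge u+2D$. Call an object of $X$ *old* if it is not free at $u$. Old objects receive no bid in rounds $u+D-1,\dots,T-1$, so their leaders stay fixed during that time. Let $Y$ be the set of the other $x$ agents of $X$.

We count the pairs $(a,t)$ such that $u+2D\le t\le v$ and $a\in X$ leads nothing at $t$. There are at least $(v-u+1-2D)x/2$ of them, and each has $a\in Y$. Charge each pair to the last bid of $a$ before round $t$. Say that this bid was made in round $s$ on object $o$.

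A better bid on $o$ was made before round $t$, but $a$ knows none in round $t-1$. All bids made on old objects are known by then, so $o$ is not old. As $o$ is not free at $v$, fewer than $x/2$ objects are involved in the charges.

Suppose that $a'$ makes a better bid on $o$ in a round $s'<v$. That bid is greedy, so $s'<s+d(a,a')$. Since $a$ does not know it in round $t-1$, we also have $t-1<s'+d(a',a)$. Thus $0<t-s<\rho(a,a')$, and the bid of $a$ is charged at most $\rho(a,a')$ times.

Now fix $o$. Each agent bids on it at most once before round $v$. Its leader at $v$ belongs to $Y$, and that leader's bid is never charged. For every other such bidder $a\in Y$, let $w(a)$ be the least value of $\rho(a,a')$ over better such bidders $a'\in Y$.

The leader and the $j-1$ bidders with the largest values of $w$ are pairwise separated, in $\rho$, by at least the smallest of these values. That value is therefore at most $\rho_j$. Hence the bids on $o$ are charged at most $\Gamma(x)$ times in all. There are thus at most $\Gamma(x)x/2$ pairs, which proves (7). ■

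Early on, the error grows by at most a constant factor per round. Later, only large clusters can still merge. The following lemma combines these two limits.

*Lemma 8:* For every integer $1\le m\le n$,
$$R(\mathcal G)\le1+nK,\qquad\text{where }K=3^{\tau(m)+D}\,2^{n/m}.$$

*Proof:* We first show that $W_t\le KL^*$ whenever all bids before round $t$ are greedy. Put $T=\tau(m)+D$. If $t\le T$, Lemma 6 gives $W_t\le3^TL^*$.

Suppose that $t>T$, and consider a cluster at $T$ with at most $m$ agents. By Lemma 7, none of its objects looks free to anyone from round $T$ on, so no greedy bid enters it. By Lemma 6, none of its agents bids. It therefore remains a cluster up to time $t$. There are fewer than $n/m$ other clusters, so $W_t\le2^{n/m}W_T\le KL^*$.

If $\epsilon>KL^*$, then Lemma 6, (F3) and induction on the round show that every bid is greedy and has length at most $KL^*$. Hence $L\le nKL^*$. If $\epsilon\le KL^*$, use (2). ■

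We can now state the main results. They concern synchronous rounds on a fixed strongly connected network and hold for every $\epsilon>0$. The upper bounds hold in every metric space, and the lower bounds hold in the Euclidean plane.

*Theorem 1:* If $\mathcal G$ is complete, then
$$2^h-1\le R(\mathcal G)\le1+3n2^h,$$
so $\log_2R(\mathcal G)=\sqrt{2n}+O(\log n)$. Over the instances in which $\epsilon$ exceeds all distances, the worst ratio lies between $2^h-1$ and $3\cdot2^h$.

*Proof:* Combine Lemmas 2(b), 4 and 5. ■

*Theorem 2:* Every strongly connected digraph satisfies
$$\max\left\{\left\lfloor\frac D2\right\rfloor,\left\lfloor\sqrt{\frac{n-1}{7D}}\right\rfloor\right\}\le\log_2R(\mathcal G)\le O(\sqrt{nD}).$$
In particular, $\log_2R(\mathcal G)=\Omega(n^{1/3})$ on every network, and $\log_2R(\mathcal G)=\Theta(n)$ on directed and undirected cycles. For $1\le\Delta<n$, the maximum of $\log_2R(\mathcal G)$ over digraphs of diameter at most $\Delta$ is $\Theta(\sqrt{n\Delta})$.

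*Proof:* The lower bounds follow from Lemmas 2(a), 2(d) and 3. For the exponent $1/3$, distinguish the cases $D\ge n^{1/3}$ and $D<n^{1/3}$. For the upper bound, $\rho_j\le2D$ gives $\tau(m)\le4Dm$. Apply Lemma 8 with $m=\lceil\sqrt{n/D}\rceil$. ■

*Theorem 3:* For the undirected grid $\{1,\dots,N\}^p$ of fixed dimension $p\ge2$, with $n=N^p$,
$$\log_2R(\mathcal G)=\Theta\big(n^{p/(2p-1)}\big).$$

*Proof:* The lower bound is Lemma 2(c). For the upper bound, divide the grid into $\lfloor(j-1)^{1/p}\rfloor^p$ nearly equal boxes. Among any $j$ agents, two share a box, so $\rho_j=O(Nj^{-1/p})$. Since $D=O(N)$, we obtain $\tau(m)+D=O(Nm^{1-1/p})$. Apply Lemma 8 with $m=\lceil n^{(p-1)/(2p-1)}\rceil$. ■

*Remark 1:* The relay of Lemma 2(b) fires in a Boston run under every acceptance rule. Station $i$ assigns one of its $i$ ordinary objects in each of the rounds $0,\dots,i-1$, and its gate has a single applicant, in round $i-1$. Hence the metric distortion of the adaptive Boston mechanism, that is, its worst ratio, lies between $2^h-1$ and $3\cdot2^h$ for any priorities. It is therefore $\Theta(2^{\sqrt{2n}})$.

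*Remark 2:* If links are determined by a common communication range, Lemma 5 bounds the ratio by $2^{\sqrt{2n}+O(\log n)}$, whatever connected graph results. The larger ratios for grids and cycles thus require networks that are not of this kind.

*Remark 3:* The bad placements have exponentially spread distances, and $\epsilon$ is much larger than $L^*$. By (2), the second feature is unavoidable. The lower bounds concern an increment that is fixed without knowledge of the scale of $L^*$.

## VI. EXAMPLE

Take $n=15$, as in the simulation of [1], and name the sensors $v_{-7},\dots,v_7$. Put $v_0$ at $(1,0)$ and a failed sensor at the origin. For $i=1,\dots,7$, put $v_{-i}$ at $(\gamma^i,\delta)$, put $v_i$ at $(\gamma^i,2\delta)$, and put failed sensors at $(\gamma^i-\delta,0)$ and $(\gamma^i-2\delta,0)$. Let $\gamma$ be close to 2, let $\delta$ be small, and let $\epsilon$ exceed all distances. Then $L^*=1+O(\delta)$.

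On the directed cycle $v_{-7}\to\dots\to v_7\to v_{-7}$, sensor $v_i$ learns in round $2i-1$ that its gate is taken. It learns only in round $2i$ that it has lost its first bid. The relay fires, and $L=2\gamma^7-1+O(\delta)$.

On the complete graph, every $v_i$ with $i\ge1$ learns of its loss in round 1. Each of $v_2,\dots,v_7$ then wins its own gate. Only gate 2 is contested: up to $O(\delta)$, sensor $v_2$ offers $\epsilon+\gamma^2(\gamma-1)$ and $v_1$ offers $\epsilon+\gamma(2-\gamma)$. Sensor $v_1$ goes to the origin, and $L=2\gamma-1+O(\delta)$. Table I compares the two networks.

| $\mathcal G$ | Limiting ratio on this placement | Worst ratio when $\epsilon$ exceeds all distances |
|---|---|---|
| complete | 3 | between 31 and 96 |
| directed cycle | 255 | at least 255 |

TABLE I. RATIO OF THE DISTANCE TRAVELED TO THE MINIMUM, FOR 15 SENSORS.

## VII. CONCLUSIONS AND FUTURE WORK

For metric costs, the additive guarantee of the consensus auction can be supplemented by a multiplicative one that holds for every $\epsilon$. The best such factor is exponential in a power of $n$ on every network. Unlike the additive guarantee, it depends strongly on the communication graph.

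Two questions remain. We do not know whether the general lower bound $2^{\Omega(n^{1/3})}$ can be raised to $2^{\Omega(\sqrt n)}$, which would make the complete graph optimal up to a constant in the exponent. We also leave open the polynomial gap in the first part of Theorem 1.
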